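# METRIC REGULARITY OF NONLINEAR IMAGES OF CONVEX MULTIFUNCTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which continuous maps $f$, defined on a bounded open convex subset $\Omega$ of a Banach space, can be applied *after* a closed convex multifunction $G$ without destroying the Robinson-Ursescu theorem. The interior condition is imposed on a bounded part of the graph of $G$ whose values lie in a weakly compact set away from the boundary of $\Omega$. If the target of $f$ is infinite dimensional, $f$ is assumed Lipschitz away from that boundary. In this setting, the theorem holds for all composites $f\circ G$ if and only if, over the interior values in question, $f$ is metrically regular and has convex fibers. The proof gives an explicit inequality which contains Robinson's. Examples show that none of the boundedness, weak compactness and Lipschitz assumptions on $G$ and $f$ can be omitted.

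2020 *Mathematics Subject Classification*: 49J53, 90C31, 46A30.

*Key words and phrases*: Convex multifunction, Metric regularity, Convex fibers, Weak compactness.

## 1. INTRODUCTION

For closed convex multifunctions, solvability of all nearby inclusions forces a linear error bound. This is the theorem of Ursescu [16] and Robinson [12]. Robinson's form of it reads as follows. If $G:X\rightrightarrows Z$ is a multifunction between Banach spaces with closed convex graph, $b\in G(a)$ and $B(b,r)\subset G(\bar B(a,1))$, then

$$d(x,G^{-1}(z))\le \frac{(1+\|x-a\|)\,d(z,G(x))}{r-\|z-b\|}\quad \forall (x,z)\in X\times B(b,r). \tag{1.1}$$

Here $B$ and $\bar B$ denote open and closed balls, and $d(z,\emptyset)=+\infty$. A multifunction $F$ is *metrically regular* at $a$ for $b\in F(a)$ if, for some $\tau>0$, one has $d(x,F^{-1}(z))\le\tau d(z,F(x))$ for all $(x,z)$ near $(a,b)$. Thus (1.1) implies metric regularity. We refer to [7] for the general theory.

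Zheng and Ng [18] extended the theorem to composites $G\circ g$, where the inner map $g$ satisfies the hypotheses of the Lyusternik-Graves theorem. With the factors in the other order, the statement is false. Take $f(s,t)=t+s^3$ and $G(s)=\{(s,0)\}$. The derivative of $f$ is everywhere surjective, but $f\circ G$ is the map $s\mapsto s^3$, which is onto and is not metrically regular at $0$. This raises the following question.

*For which outer maps $f$ does the Robinson-Ursescu theorem hold for every composite $f\circ G$ with $G$ closed and convex?*

The nearest earlier results do not answer it. The chain rules in [3, 4, 18] start from regularity of the factors, whereas the range of our $G$ may have empty interior. Robinson's stability theorem for smooth systems [13] needs an interior condition on the linearized system, and the example above shows that this does not follow from an interior condition on the system itself. Jourani [8] treats multifunctions whose graphs are convex up to an error of power type.

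In this paper we show that the maps in question are the metrically regular maps with convex fibers (Theorem 3.2). The characterization concerns values interior to the image of a bounded part of $G$ with relatively weakly compact range, away from the boundary of the bounded domain of $f$. It assumes that $f$ is continuous, and Lipschitz away from that boundary when the target is infinite dimensional. No differentiability is required, and $f$ need not be close to a linear map. The class contains the solution maps of well-posed equations and smooth fibrations by skew affine subspaces (cf. [6, 11]). Sufficiency rests on an inequality (Theorem 3.1) which contains (1.1) in all Banach spaces.

Throughout, $X,Y,Z$ are real Banach spaces, $Z\ne\{0\}$, $\Omega\subset Y$ is nonempty, open and convex, and $f:\Omega\to Z$ is continuous. For $G:X\rightrightarrows Y$ we put $(f\circ G)(x):=f(G(x)\cap\Omega)$. For sets $C,A$, we write $d(C,A):=\inf_{c\in C}d(c,A)$.

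The sets $\Omega_s:=\{y:B(y,s)\subset\Omega\}$, $s>0$, are closed and convex. A set lies *well inside* $\Omega$ if it is contained in one of them. Let $\mathcal K$ be the family of nonempty weakly compact convex sets lying well inside $\Omega$, and let

$$V(f):=\bigcup_{K\in\mathcal K}\operatorname{int}f(K).$$

By Krein's theorem, the closed convex hull of the union of a member of $\mathcal K$ and a compact subset of $\Omega$ belongs to $\mathcal K$. We regard $f|_K$ as a multifunction with empty values outside $K$. It is *open at* $y\in K$ if $f(y)\in\operatorname{int}f(K\cap B(y,\varepsilon))$ for all $\varepsilon>0$. Metric regularity at $y$ implies openness at $y$.

Besides Ekeland's principle [5], we use Michael's theorem [10]: a lower semicontinuous multifunction from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection through any given point of its graph. We also need two known lemmas. For the first, see [17, Section 1.3]; we recall the argument.

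**Lemma 1.1.** *Let $M$ be a closed bounded convex subset of a Banach space, and let $\pi$ be a continuous affine map of that space into a normed space. If $B(0,\rho)\subset\operatorname{cl}\pi(M)$, then $B(0,\rho)\subset\pi(M)$.*

*Proof.* Let $\|u_0\|<(1-s)\rho$ with $0<s<1$. Choose $p_n\in M$ inductively so that $u_{n+1}:=(u_n-(1-s)\pi(p_n))/s$ has norm less than $(1-s)\rho$. Then $p:=\sum_{n\ge0}(1-s)s^np_n$ belongs to $M$, and $\pi(p)=u_0$. $\square$

The second lemma follows from Troyanski's theorem [15] that the closed linear span of a weakly compact set has an equivalent locally uniformly rotund norm. One takes for $q$ a small multiple of the square of that norm.

**Lemma 1.2.** *On every weakly compact convex subset $S$ of a Banach space there is a continuous convex function $q:S\to[0,1]$ such that, for $k_n,k\in S$,*

$$q(k_n)+q(k)-2q\Big(\frac{k_n+k}{2}\Big)\to0\ \Longrightarrow\ \|k_n-k\|\to0.$$

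## 2. MAPS WITH CONVEX FIBERS

We first show that convexity of the fibers is forced by a weak form of the Robinson-Ursescu property. The argument is modeled on the proof of the drop theorem of Daneš [1] by means of Ekeland's principle.

**Proposition 2.1.** *Suppose that, for every $K\in\mathcal K$, the restriction $f|_K$ is open at each $y\in K$ with $f(y)\in\operatorname{int}f(K)$. Then $f^{-1}(b)$ is convex for every $b\in V(f)$.*

*Proof.* Let $b\in\operatorname{int}f(K)$ with $K\in\mathcal K$. Suppose that $f(y_0)=f(y_1)=b$ and $f(p)\ne b$ for some $p$ in the segment $(y_0,y_1)$. Choose $\varepsilon,\gamma>0$ such that $2\varepsilon<\|p-y_1\|$ and

$$\|f(y)-b\|>\gamma\quad\forall y\in\Omega\cap\bar B(p,2\varepsilon).$$

Put $K_1:=\operatorname{co}(K\cup\{y_1\})\cap\bar B(y_1,\varepsilon)$. The hypothesis, applied to $\operatorname{co}(K\cup\{y_1\})$, gives $b\in\operatorname{int}f(K_1)$. Decreasing $\gamma$, we may assume that $\bar B(b,\gamma)\subset\operatorname{int}f(K_1)$.

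For $y\in\Omega$ let $D(y):=\operatorname{co}(\{y\}\cup K_1)\in\mathcal K$. Take $\xi\in Y^*$ of norm one with $\xi(y_0-y_1)=\|y_0-y_1\|$. The set

$$E:=\{y\in D(y_0):\ \xi(y)\ge\xi(p),\ \|f(y)-b\|\le\gamma\}$$

is closed and bounded, and contains $y_0$. Each $y\in D(y_0)$ is within $\varepsilon$ of some $y'\in[y_0,y_1]$. If $\xi(y)=\xi(p)$, then $\|y'-p\|=|\xi(y'-y)|\le\varepsilon$, so $\|y-p\|\le2\varepsilon$ and $y\notin E$. Hence $\xi>\xi(p)$ on $E$.

Let $\lambda:=\varepsilon/\operatorname{diam}D(y_0)$. By Ekeland's principle there is $y\in E$ such that $\xi(y-y')\le\lambda\|y-y'\|$ for all $y'\in E$. On the other hand,

$$\xi(y-k)\ge\xi(p-y_1)-\varepsilon>\varepsilon\ge\lambda\|y-k\|\quad\forall k\in K_1.$$

It follows that $D(y)\cap E=\{y\}$.

But $f(y)\in\operatorname{int}f(K_1)$, so $f|_{D(y)}$ is open at $y$. Thus there are points $y'\in D(y)\subset D(y_0)$, arbitrarily close to $y$, with $f(y')\in\bar B(b,\gamma)\setminus\{f(y)\}$. Since $\xi(y)>\xi(p)$, those close enough to $y$ belong to $E$. This is a contradiction. $\square$

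The next proposition describes the fibers near a point of metric regularity. For real-valued maps, the representation of convex level sets by hyperplanes was studied by Steinwart [14].

**Proposition 2.2.** *Let $\Omega$ be bounded, and let either $f$ be locally Lipschitz or $Z$ be finite dimensional. Suppose that $f$ is metrically regular at $\bar y$ for $b=f(\bar y)$, and that $f^{-1}(z)$ is convex for all $z$ near $b$. Then there exist $r,\kappa>0$, $\theta\ge0$ and closed affine subspaces $A_z\subset Y$, with direction spaces $N_z:=A_z-A_z$, such that for all $z,z'\in B(b,r)$,*

$$f^{-1}(z)=A_z\cap\Omega, \tag{2.1}$$

$$d(y,A_z)\le\kappa\|z-f(y)\|\quad\forall y\in\Omega, \tag{2.2}$$

$$d(v,N_z)\le\theta\|z-z'\|\,\|v\|\quad\forall v\in N_{z'}. \tag{2.3}$$

*Proof.* Choose $\tau,\delta,r>0$ such that $\bar B(\bar y,2\delta)\subset\Omega$, $2\tau r<\delta$, the fibers over $B(b,2r)$ are convex, and

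$$d(y,f^{-1}(z))\le\tau\|z-f(y)\|\quad\forall(y,z)\in B(\bar y,2\delta)\times B(b,2r). \tag{2.4}$$

Each of these fibers meets $B(\bar y,\delta)$. Let $z\in B(b,2r)$, $y_1\in f^{-1}(z)\cap B(\bar y,\delta)$ and $y_0\in f^{-1}(z)\setminus\{y_1\}$. We claim that

$$y_t':=y_0+t(y_0-y_1)\in f^{-1}(z)\quad\text{for all small }t>0. \tag{2.5}$$

Suppose first that $f$ is $L$-Lipschitz near $y_0$. Let $t$ be small and assume that $z':=f(y_t')\ne z$. By (2.4) there is $u\in f^{-1}(z')$ with $\|u-y_1\|\le2\tau\|z'-z\|$. The convex set $f^{-1}(z')$ contains

$$\frac{y_t'+tu}{1+t}=y_0+\frac{t}{1+t}(u-y_1).$$

Hence $\|z'-z\|\le2L\tau t\|z'-z\|$, which is impossible for small $t$.

Suppose next that $\dim Z<\infty$. By (2.4), the multifunction $z'\mapsto\operatorname{cl}(f^{-1}(z')\cap B(\bar y,\delta))$ is lower semicontinuous on $B(b,2r)$. Let $\sigma$ be a continuous selection with $\sigma(z)=y_1$, and fix a closed ball with center $z$ in $B(b,2r)$. For small $t$, the map

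$$z'\mapsto f\big(y_0+t(y_0-\sigma(z'))\big)$$

sends this ball into itself, so it has a fixed point $z'$ by Brouwer's theorem. The fiber $f^{-1}(z')$ contains $\sigma(z')$ and $y_0+t(y_0-\sigma(z'))$, and hence $y_0$. Thus $z'=z$, and (2.5) is proved.

The fiber $f^{-1}(z)$ is convex and closed in $\Omega$, and (2.5) applies to each of its points other than $y_1$. So it contains every point of $\Omega$ on the ray from $y_1$ through $y_0$. The same holds for the ray from a point of $(y_1,y_0]\cap B(\bar y,\delta)$ through $y_1$. Therefore the convex cone

$$N_z:=\bigcup_{s\ge0}s\,(f^{-1}(z)-y_1)$$

is a linear subspace, and (2.1) holds on $B(b,2r)$ with $A_z:=y_1+N_z$. This subspace is closed, because its intersection with a small closed ball about $0$ is closed.

Now let $z,z'\in B(b,2r)$ and $u\in f^{-1}(z')\cap B(\bar y,\delta)$. If $v\in N_{z'}$ is a unit vector, then by (2.4) both points $u\pm\delta v$ are within $\tau\|z-z'\|$ of $A_z$. This gives (2.3) with $\theta:=\tau/\delta$. For $y\in f^{-1}(z')$ we also obtain

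$$d(y,A_z)\le d(u,A_z)+d(y-u,N_z)\le(\tau+\theta\operatorname{diam}\Omega)\|z-z'\|.$$

Finally, if $z\in B(b,r)$ and $f(y)\notin B(b,2r)$, then $\|z-f(y)\|\ge r$ and $d(y,A_z)\le\operatorname{diam}\Omega$. So (2.2) holds for a suitable $\kappa$. $\square$

**Remark.** The constant $\theta$ bounds the rate at which the fibers turn. For example, $f(p,t)=p/(1+it)$ is a submersion of $\mathbb C\times\mathbb R$ onto $\mathbb C$ whose fibers $\{((1+it)z,t):t\in\mathbb R\}$ are pairwise skew lines. One-dimensional fibers of an affine or linear-fractional map lie on parallel or concurrent lines. So this $f$ cannot be reduced to such a map by a change of variables in the target.

## 3. THE ROBINSON-URSESCU THEOREM FOR OUTER COMPOSITES

For a bounded set $C\subset Y$, let

$$\omega(C):=\inf\{\eta>0:\ C\subset S+\bar B(0,\eta)\text{ for some weakly compact convex }S\subset Y\}$$

be De Blasi's measure of weak noncompactness [2]. It vanishes when $C$ is relatively weakly compact.

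**Theorem 3.1.** *Let $f$ satisfy (2.1)-(2.3) on a ball $B(b,r)$. Let $G:X\rightrightarrows Y$ be a closed convex multifunction and $F:=f\circ G$. Let $a\in X$, $R>0$, let $K\subset\Omega$ be closed, bounded and convex, and suppose that the set $C:=G(\bar B(a,R))\cap K$ satisfies*

$$B(b,r)\subset\operatorname{cl}f(C). \tag{3.1}$$

*Let $z\in B(b,r)$ and $\rho>0$ be such that $C+B(0,2\rho)\subset\Omega$ and one of the following conditions holds.*

(a) *$f$ is $L$-Lipschitz on $C+B(0,2\rho)$, and*

$$\frac{\rho}{r-\|z-b\|}+2\theta\big(\rho+\omega(C)\big)<\frac1L. \tag{3.2}$$

(b) *$\dim Z<\infty$, and there is $s\in(0,r-\|z-b\|)$ such that $\|f(y+w)-f(y)\|\le s$ whenever $y\in C+B(0,\rho)$, $\|f(y)-z\|\le s$ and $\|w\|<\rho$.*

*Then, for every $x\in X$ with $F(x)\neq\emptyset$,*

$$d(x,F^{-1}(z))\le\frac{(R+\|x-a\|)\,\kappa\,d(z,F(x))}{\rho+\kappa\,d(z,F(x))}. \tag{3.3}$$

**Remark.** Let $f$ be the identity of $Y$ and $K=\bar B(b,r)$. Then one can take $\kappa=L=1$ and $\theta=0$, and let $\rho$ tend to $r-\|z-b\|$. This yields (1.1) with the additional term $d(z,G(x))$ in the denominator, as in Li and Singer [9]. In general, (3.2) holds for small $\rho$ as soon as $2\theta L\,\omega(C)<1$. Thus there is no restriction on $\theta L$ when $C$ is relatively weakly compact.

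The proof of Theorem 3.1 comes last. We first use it to answer the question of Section 1.

**Theorem 3.2.** *Let $\Omega$ be bounded and $f:\Omega\to Z$ be continuous. If $\dim Z=\infty$, assume also that $f$ is Lipschitz on each set lying well inside $\Omega$. Then the following statements are equivalent.*

(i) *Whenever $X$ is a Banach space, $G:X\rightrightarrows Y$ is closed and convex, and $b\in\operatorname{int}f(G(U)\cap K)$ for some bounded $U\subset X$ and some $K\in\mathcal K$, the composite $F=f\circ G$ is metrically regular for $b$ at every point of $F^{-1}(b)$.*

(ii) *For every $K\in\mathcal K$, the restriction $f|_K$ is metrically regular at each $y\in K$ with $f(y)\in\operatorname{int}f(K)$.*

(iii) *For every $b\in V(f)$, the fiber $f^{-1}(b)$ is convex and $f$ is metrically regular at some point of it.*

*If they hold, then $f$ is metrically regular at every point of $f^{-1}(V(f))$, and in the situation of* (i) *there exist $\tau,\delta>0$ such that*

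$$d(x,F^{-1}(z))\le\tau(1+\|x\|)\,d(z,F(x))\quad\forall(x,z)\in X\times B(b,\delta). \tag{3.4}$$

*Proof.* (i)$\Rightarrow$(ii). Take for $G$ the identity of $Y$ restricted to $K$.

(ii)$\Rightarrow$(iii). The fibers over $V(f)$ are convex by Proposition 2.1. Let $K\in\mathcal K$ and $f(\bar y)=b\in\operatorname{int}f(K)$. If $f$ is not metrically regular at $\bar y$, there are $y_n\to\bar y$ in $\Omega$ and $z_n\to b$ with

$$d(y_n,f^{-1}(z_n))>n\|z_n-f(y_n)\|.$$

This contradicts (ii) for the closed convex hull of $K\cup\{\bar y,y_1,y_2,\dots\}$. So $f$ is metrically regular at every point of $f^{-1}(V(f))$.

(iii)$\Rightarrow$(i). It suffices to prove (3.4). Choose $R$ with $U\subset\bar B(0,R)$ and put $C:=G(\bar B(0,R))\cap K$. Since $V(f)$ is open and contains $b$, Proposition 2.2 applies. After decreasing $r$, we have (2.1)-(2.3) and (3.1). We show that a single $\rho$ is admissible in Theorem 3.1 for all $z\in B(b,r/4)$. Then (3.4) follows from (3.3).

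If $\dim Z=\infty$, then $f$ is Lipschitz on $K+B(0,\rho_0)\subset\Omega$ for some $\rho_0>0$, and $\omega(C)=0$. So every sufficiently small $\rho$ satisfies (a) for all these $z$.

If $\dim Z<\infty$, put $s:=r/4$. Suppose that, for arbitrarily small $\rho$, condition (b) fails with this $s$ for some $z\in B(b,s)$. Then there are $y_n,w_n$ with

$$d(y_n,K)\to0,\quad w_n\to0,\quad \|f(y_n)-b\|\le2s,\quad\|f(y_n+w_n)-f(y_n)\|>s.$$

Shortening $w_n$, we may assume that the last norm equals $s$. By the Eberlein-Šmulian theorem we may pass to a subsequence along which $y_n$ converges weakly to some $y\in K$, $f(y_n)\to z_1$ and $f(y_n+w_n)\to z_2$. Here $z_1,z_2\in B(b,r)$ and $\|z_1-z_2\|=s$. By (2.2), $d(y_n,A_{z_i})\to0$ for $i=1,2$. The distance to a convex set is weakly lower semicontinuous, so $y\in A_{z_1}\cap A_{z_2}\cap\Omega$. This contradicts (2.1). $\square$

In reflexive spaces the characterization takes a simpler form.

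**Corollary 3.3.** *Let $\Omega$ and $f$ be as in Theorem 3.2, let $Y$ be reflexive, and let $f$ be an open map. The following statements are equivalent.*

(i) *For every closed convex multifunction $G$ from a Banach space $X$ to $Y$, with bounded graph and with range well inside $\Omega$, the composite $f\circ G$ is metrically regular at each point $(a,b)$ of its graph with $b\in\operatorname{int}f(G(X))$.*

(ii) *$f$ is metrically regular at every point, and all its fibers are convex.*

*Proof.* Every nonempty closed convex set well inside $\Omega$ belongs to $\mathcal K$, so $V(f)=f(\Omega)$. Statement (i) here follows from Theorem 3.2(i) with $K=\operatorname{cl}G(X)$, and it implies Theorem 3.2(ii). $\square$

By [18, Corollary 2.3], the regularity of $f\circ G$ passes to $f\circ G\circ g$ when $g$ is continuous and metrically regular at the corresponding point. So nonlinear maps may be placed on both sides of $G$.

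We next consider a convex family of equations. The set of their solutions is usually not convex. Nevertheless, near its interior points, an approximate solution of one equation solves a proportionally close equation of the same family. For a Banach space $W$, let $\operatorname{Lip}(Z,W)$ be the Banach space of Lipschitz maps $\Phi:Z\to W$, normed by the sum of $\|\Phi(0)\|$ and the Lipschitz constant.

**Corollary 3.4.** *Let $K\subset\operatorname{Lip}(Z,W)$ be a weakly compact convex set of bijections whose inverses have a common Lipschitz constant $\mu$. Let $b$ be an interior point of $\{\Phi^{-1}(0):\Phi\in K\}$. Then there exist $\tau,\delta>0$ such that*

$$d\big(\Phi,\{\Psi\in K:\Psi(z)=0\}\big)\le\tau\|\Phi(z)\|\quad\forall(\Phi,z)\in K\times B(b,\delta).$$

*Proof.* Put $\Omega:=K+B(0,1/(2\mu))$. By the contraction principle, each $\Phi\in\Omega$ is a bijection with $2\mu$-Lipschitz inverse. The map $f(\Phi):=\Phi^{-1}(0)$ has convex fibers, and

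$$\|z-f(\Phi)\|\le2\mu\|\Phi(z)\|. \tag{3.5}$$

Taking $z=0$ shows that $f$ is bounded. Taking $z=f(\Psi)$ and using $\|\Phi(z)\|\le(1+\|z\|)\|\Phi-\Psi\|$ shows that $f$ is Lipschitz. The map $\Phi-\Phi(z)$ vanishes at $z$, and its distance from $\Phi$ is $\|\Phi(z)\|\le\|\Phi\|\,\|z-f(\Phi)\|$. As $\Omega$ is open, $f$ is metrically regular at every point. Now apply (3.4) to the identity restricted to $K$, and use (3.5). $\square$

The following remarks show that three of the assumptions in Theorem 3.2 cannot be omitted.

**Remark (weak compactness).** The set $K$ cannot be merely closed, bounded and convex, even for a polynomial map. Regard $H:=\{u\in\ell_1:\sum u_i=1\}$ as a Banach space with origin $e_1$. For $u,x\in\ell_1$ put

$$r_i(x):=x_i+2\sum_{j>i}x_j,\qquad\beta(u,x):=\sum_iu_i\,r_i(x).$$

Then $\beta(u,u)=(\sum u_i)^2=1$ on $H$. Define $f:H\times\mathbb R\times\ell_1\to\mathbb R\times\ell_1$ by

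$$f(u,\alpha,p):=(t,\,p+tu),\quad\text{where }t=\alpha-\beta(u,p).$$

One has $f(u,\alpha,p)=(t,x)$ if and only if $\alpha=\beta(u,x)$ and $p=x-tu$. These formulas show that $f$ has affine fibers and is metrically regular at every point. It is also Lipschitz on bounded sets. Let

$$K:=\{(u,0,p):u\in H,\ \|u\|_1\le2,\ \|p\|_1\le3\},$$

and let $\Omega$ be a large ball.

For each $x\in\ell_1$ there is $u\in H$ with $\|u\|_1\le2$ and $\beta(u,x)=0$. This is clear if all $r_i=r_i(x)$ vanish. Otherwise choose $r_k\ne0$ and then $n$ with $|r_n|\le|r_k|/3$, and take $u=(r_ke_n-r_ne_k)/(r_k-r_n)$. Hence $f(K)$ contains all $(t,x)$ with $|t|\le1$ and $\|x\|_1\le1$.

However, if $\varepsilon\ne0$, any point of $K$ mapped to $(0,\varepsilon e_1)$ has $u_1=0$. So $f|_K$ is not open at $(e_1,0,0)\in f^{-1}(0)$.

**Remark (the Lipschitz condition).** Local Lipschitz continuity is not enough, even for a real analytic map between Hilbert spaces. Let $Z$ be complex $\ell_2$, viewed as a real space. Let $\mathcal S$ be the space of self-adjoint Hilbert-Schmidt operators on $\ell_2$, with the Hilbert-Schmidt norm, and let $De_n:=e_n/n$. For $T\in\mathcal S$,

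$$\operatorname{Im}\langle(I+iD-T)z,z\rangle=\langle Dz,z\rangle.$$

So $I+iD-T$ is injective, and it is invertible by the Fredholm alternative. The real analytic map

$$f(T,p):=(I+iD-T)^{-1}p$$

on $\mathcal S\times Z$ has affine fibers and is metrically regular at every point.

The set $K:=\{(T,Du):\|T\|\le1,\ \|u\|\le1\}$ is weakly compact and convex. Its image contains the unit ball of $Z$: given $z$ in that ball, take $u=iz$ and let $T$ be the orthogonal projection onto $\mathbb Cz$. On the other hand, comparing $n$-th coordinates gives

$$f(T,Du)=te_n,\quad\|T\|\le\tfrac12\ \Longrightarrow\ \|u\|\ge n|t|/2. \tag{3.6}$$

Hence $f|_K$ is not open at $0$.

**Remark (boundedness of $U$).** In the convex case, Baire's theorem allows one to take $U=X$. This is not possible here. The map $f$ of the preceding remark is Lipschitz on $\Omega:=\{(T,p):\|T\|<1/2,\ \|p\|<3\}$. On $X:=\mathcal S\times Z$, let $G(T,u):=\{(T,Du)\}$ if $\|T\|\le1/4$ and $\|Du\|\le2$, and $G(T,u):=\emptyset$ otherwise. Then $G$ is closed and convex, and its range lies in a member of $\mathcal K$.

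Given $0<\|z\|\le1$, split $z=g+h$ into a finite initial part $g$ and a tail $h$ with $\|h\|\le\|g\|/8$. Put

$$Tv:=\big(\langle v,g\rangle h+\langle v,h\rangle g\big)/\|g\|^2.$$

Then $\|T\|\le1/4$ and $z-Tz$ is finitely supported. So $(I+iD-T)z$ lies in the range of $D$, and its norm is at most $\sqrt2+1/4<2$. Thus $0\in\operatorname{int}f(G(X))$. By (3.6), $f\circ G$ is not metrically regular at $0$ for $0$.

It remains to prove Theorem 3.1. The main point is that every small translate of $C$ still touches the fiber $A_z$. In case (a), we suppose the contrary and select a fiber whose penalized distance from the translate is nearly maximal. Lemma 1.2 localizes the points where this distance is nearly attained. That controls the turning of neighboring fibers well enough to produce one which is too far away.

*Proof of Theorem 3.1.* Replacing $(b,r)$ by $(z,r-\|z-b\|)$, we may assume that $z=b$. The letter $z$ is then free for other use. The set $C$ is convex, and (2.2) and (3.1) give

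$$d(C,A_z)=0\quad\forall z\in B(b,r). \tag{3.7}$$

We claim that

$$B(0,\rho)\subset\operatorname{cl}(A_b-C). \tag{3.8}$$

We first deduce (3.3) from (3.8), by the convex combination argument used in [9, 12, 18]. Let $M:=\operatorname{gph}(G)\cap(\bar B(a,R)\times K)$, and fix $\bar y\in A_b$. Define $\pi:X\times Y\to Y/N_b$ by $\pi(x,y):=\bar y-y+N_b$. By (3.8) and Lemma 1.1, $\pi(M)$ contains the open ball of radius $\rho$ about $0$.

Let $y\in G(x)\cap\Omega$ and $\alpha:=\|\pi(x,y)\|=d(y,A_b)$. If $\alpha=0$, then $x\in F^{-1}(b)$. Otherwise, for $0<\rho'<\rho$, choose $(x',y')\in M$ with $\pi(x',y')=-(\rho'/\alpha)\pi(x,y)$, and put $t:=\alpha/(\rho'+\alpha)$. Then

$$(1-t)y+ty'\in A_b\cap\Omega\cap G((1-t)x+tx').$$

By (2.1), $d(x,F^{-1}(b))\le t\|x-x'\|\le t(R+\|x-a\|)$. By (2.2), $\alpha\le\kappa\|b-f(y)\|$. Letting $\rho'\to\rho$ and taking the infimum over $y$, we obtain (3.3).

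To prove (3.8), fix $w\in B(0,\rho)$. We must show that $d(C+w,A_b)=0$.

**Case (b).** Let $0<\varepsilon<\rho$. By (3.7), (2.1) and (2.2), the multifunction

$$z\mapsto\operatorname{cl}\big(A_z\cap(C+B(0,\varepsilon))\big)$$

has nonempty closed convex values and is lower semicontinuous on $\bar B(b,s)$. Let $\sigma$ be a continuous selection. Then $d(\sigma(z),C)\le\varepsilon$ and $f(\sigma(z))=z$. By (b), the map $z\mapsto b+z-f(\sigma(z)+w)$ sends $\bar B(b,s)$ into itself. At a Brouwer fixed point $z$ we have $\sigma(z)+w\in A_b$. Hence $d(C+w,A_b)\le\varepsilon$, and $\varepsilon$ is arbitrary.

**Case (a).** Put $D:=C+w$, and suppose that $d_0:=d(D,A_b)>0$. By (3.2), there are $\eta>\omega(C)$ and $\varepsilon>0$ such that

$$\|w\|+\varepsilon<\rho\quad\text{and}\quad L\Big(\frac\rho r+2\theta(\rho+\eta)\Big)<1-\frac{\varepsilon}{d_0}. \tag{3.9}$$

Take a weakly compact convex set $S$ with $D\subset S+\bar B(0,\eta)$, and take $q$ as in Lemma 1.2. Define

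$$P:=\{(c,k)\in D\times S:\|c-k\|\le\eta\},\qquad\varphi(y):=\inf_{(c,k)\in P}\big(\|y-c\|+\varepsilon q(k)\big).$$

The function $\varphi$ is convex and $1$-Lipschitz on $Y$, and $d(y,D)\le\varphi(y)\le d(y,D)+\varepsilon$. In particular,

$$\varphi(y)<\rho\ \Longrightarrow\ y\in C+B(0,2\rho)\subset\Omega. \tag{3.10}$$

*Step 1: choice of a fiber.* For $z\in B(b,r)$ put $m(z):=\inf_{A_z}\varphi$. By (3.7),

$$d(D,A_z)\le m(z)\le\|w\|+\varepsilon<\rho.$$

By (3.10) and (2.1), the infimum defining $m(z)$ may be taken over $f^{-1}(z)$. So (2.2) shows that $m$ is $\kappa$-Lipschitz.

Choose $r'\in(0,r)$ with $\rho r'/r>\|w\|+\varepsilon$. Ekeland's principle, applied to $-m$ on $\bar B(b,r')$ with starting point $b$, gives a point $z$ such that $m(z)\ge m(b)+(\rho/r)\|z-b\|$ and

$$m(z')\le m(z)+\frac\rho r\|z'-z\|\quad\forall z'\in\bar B(b,r'). \tag{3.11}$$

Thus $\|z-b\|<r'$ and $m(z)\ge d_0$. We keep this $z$ fixed.

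*Step 2: localization of almost minimizers.* We show that there are $k_0\in S$ and $\gamma\in(0,\rho-m(z))$ such that

$$d(y,A_z)<\gamma,\quad\varphi(y)<m(z)+\gamma\ \Longrightarrow\ \|y-k_0\|<\rho+\eta. \tag{3.12}$$

Let $h:S\to[0,+\infty]$ be the lower semicontinuous hull of the convex function $k\mapsto\inf\{d(c,A_z):(c,k)\in P\}$. Since $q$ is continuous, $\inf_S(h+\varepsilon q)=m(z)$. The function $h+\varepsilon q$ is convex and lower semicontinuous, so it attains this infimum at some point $k_0$ of the weakly compact set $S$. Evaluating it at $(k+k_0)/2$ and using the convexity of $h$, we get

$$\varepsilon\Big(q(k)+q(k_0)-2q\Big(\frac{k+k_0}2\Big)\Big)\le h(k)+\varepsilon q(k)-m(z)\quad\forall k\in S. \tag{3.13}$$

Let $(y_n)$ be any sequence with $d(y_n,A_z)\to0$ and $\limsup\varphi(y_n)\le m(z)$. Choose $(c_n,k_n)\in P$ with $\|y_n-c_n\|+\varepsilon q(k_n)\le\varphi(y_n)+1/n$. Then

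$$h(k_n)+\varepsilon q(k_n)\le d(y_n,A_z)+\varphi(y_n)+1/n.$$

By (3.13) and Lemma 1.2, $k_n\to k_0$. Consequently $\limsup\|y_n-k_0\|\le m(z)+\eta<\rho+\eta$. This proves (3.12) for all small $\gamma$.

*Step 3: a supporting functional.* Fix $\hat y\in A_z$ with $\varphi(\hat y)<m(z)+\gamma$. The function $y\mapsto\inf_{v\in N_z}\varphi(y+v)$ is convex, $1$-Lipschitz and constant on the cosets of $N_z$, and it equals $m(z)$ at $\hat y$. Let $\xi$ be a subgradient of it at $\hat y$. Then $\|\xi\|\le1$, $\xi$ vanishes on $N_z$, and

$$\varphi(y)\ge m(z)+\xi(y-\hat y)\quad\forall y\in Y. \tag{3.14}$$

For $c\in D$ this gives $\varepsilon\ge\varphi(c)\ge m(z)-\|\xi\|\,d(c,A_z)$. Since $d(D,A_z)\le m(z)$, it follows that $\varepsilon\ge(1-\|\xi\|)m(z)$. Hence

$$\|\xi\|\ge1-\varepsilon/d_0. \tag{3.15}$$

*Step 4: moving the fiber.* Let $v\in Y$ be a unit vector, and let $t>0$ be small. By (3.10), both $\hat y$ and $\hat y+tv$ lie in the open set $C+B(0,2\rho)$, and $f(\hat y)=z$. Hence $z_t:=f(\hat y+tv)$ satisfies $\|z_t-z\|\le Lt$ and belongs to $B(b,r')$. By (3.11), there is $y_t\in A_{z_t}$ with

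$$\varphi(y_t)\le m(z)+\frac\rho rLt+t^2. \tag{3.16}$$

For small $t$ the right-hand side is less than $m(z)+\gamma<\rho$. Then $y_t\in\Omega$ and $f(y_t)=z_t$, so (2.2) gives $d(y_t,A_z)\le\kappa Lt<\gamma$. Applying (3.12) to $y_t$ and to $\hat y$, we find that $\|y_t-\hat y\|<2(\rho+\eta)$.

Both $y_t$ and $\hat y+tv$ lie in $A_{z_t}$, so $v_t:=y_t-\hat y-tv$ belongs to $N_{z_t}$. By (2.3),

$$|\xi(v_t)|\le d(v_t,N_z)\le\theta Lt\,(2\rho+2\eta+t).$$

Together with (3.14) and (3.16), this yields

$$t\,\xi(v)=\xi(y_t-\hat y)-\xi(v_t)\le\frac\rho rLt+t^2+\theta Lt\,(2\rho+2\eta+t).$$

Divide by $t$, let $t\to0$, and take the supremum over $v$. We obtain

$$\|\xi\|\le L\Big(\frac\rho r+2\theta(\rho+\eta)\Big),$$

which contradicts (3.9) and (3.15). Thus $d(C+w,A_b)=0$. This proves (3.8), and with it the theorem. $\square$

## REFERENCES

1. J. Daneš, A geometric theorem useful in nonlinear functional analysis, *Boll. Un. Mat. Ital.* (4), **6** (1972), 369-375.
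2. F. S. De Blasi, On a property of the unit sphere in a Banach space, *Bull. Math. Soc. Sci. Math. R. S. Roumanie*, **21** (1977), 259-262.
3. M. Durea, V. N. Huynh, H. T. Nguyen and R. Strugariu, Metric regularity of composition set-valued mappings: metric setting and coderivative conditions, arXiv:1210.4107.
4. M. Durea and R. Strugariu, Chain rules for linear openness in metric spaces. Applications to parametric variational systems, arXiv:1106.1815.
5. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.*, **47** (1974), 324-353.
6. M. Harrison, Skew and sphere fibrations, arXiv:2203.16412.
7. A. D. Ioffe, Metric regularity. Theory and applications - a survey, arXiv:1505.07920.
8. A. Jourani, Open mapping theorem and inversion theorem for $\gamma$-paraconvex multivalued mappings and applications, *Studia Math.*, **117** (1996), 123-136.
9. W. Li and I. Singer, Global error bounds for convex multifunctions and applications, *Math. Oper. Res.*, **23** (1998), 443-462.
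10. E. Michael, Continuous selections. I, *Ann. of Math.*, **63** (1956), 361-382.
11. V. Ovsienko and S. Tabachnikov, On fibrations with flat fibres, *Bull. London Math. Soc.*, **45** (2013), 625-632.
12. S. M. Robinson, Regularity and stability for convex multivalued functions, *Math. Oper. Res.*, **1** (1976), 130-143.
13. S. M. Robinson, Stability theory for systems of inequalities. II. Differentiable nonlinear systems, *SIAM J. Numer. Anal.*, **13** (1976), 497-513.
14. I. Steinwart, Representation of quasi-monotone functionals by families of separating hyperplanes, arXiv:1508.05249.
15. S. L. Troyanski, On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, *Studia Math.*, **37** (1971), 173-180.
16. C. Ursescu, Multifunctions with convex closed graph, *Czechoslovak Math. J.*, **25** (1975), 438-441.
17. C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
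18. X. Y. Zheng and K. F. Ng, Metric regularity of composite multifunctions in Banach spaces, *Taiwanese J. Math.*, **13** (2009), 1723-1735.
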